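# Model-assisted inference through deep random forests in finite population sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based confidence intervals for estimators assisted by random forests are currently justified through an asymptotic equivalence with a difference estimator. This route requires the forest to converge to a fixed predictor, which may fail when terminal nodes are small. We establish a studentized central limit theorem for the out-of-bag forest estimator without this equivalence. Terminal nodes may contain a single observation, each tree may use any fixed fraction $\rho<1$ of the sample, and the sampling fraction may vanish. Poisson sampling, rejective sampling and simple random sampling without replacement are covered. The variance estimator includes a correction term, which is computed from the fitted trees and cannot be omitted in general. The theorem rests on a condition on the average influence of one unit on the predictions. We prove this condition for unmodified CART forests under a nonparametric model with a generic continuous regression function. If the top cuts are randomized, we prove it for every bounded population and a subexponential number of auxiliary variables.

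## 1 Introduction

Model-assisted estimation (Cassel et al., 1976; Särndal et al., 1992) allows a survey statistician to exploit a prediction method while basing inference on the sampling design alone. Breidt and Opsomer (2017) review its extension to modern prediction methods. This article concerns random forests (Breiman, 2001) with deep trees grown on large subsamples.

Let $U=\{1,\dots,N\}$ be a finite population, and let $t_y=\sum_{k\in U}y_k$ be the total to be estimated. A vector $\mathbf x_k\in\mathbb R^p$ is known for each unit, whereas $y_k$ is observed on a sample $S$ with selection indicators $I_k$. Given numbers $\pi_k\in(0,1)$, put $q_k=1-\pi_k$, $\pi(A)=\sum_{k\in A}\pi_k$ and $n=\pi(U)$. Under *Poisson sampling*, the $I_k$ are independent with means $\pi_k$. Under *rejective sampling*, $n$ is an integer and the Poisson design is conditioned on $|S|=n$; the $\pi_k$ are then the parameters of the design. The case $\pi_k=n/N$ is simple random sampling without replacement. Predictions $\widehat m_k$ of the $y_k$ lead to the estimator

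$$\widehat t=\sum_{k\in U}\widehat m_k+\sum_{k\in S}\frac{y_k-\widehat m_k}{\pi_k}.\tag{1}$$

When the predictions do not depend on $S$, (1) is called a difference estimator.

Dagdoug, Goga and Haziza (2023), henceforth DGH, studied (1) with forest predictions. They proved its equivalence with a difference estimator and deduced a studentized central limit theorem. Their terminal nodes must contain at least of the order of $n^u$ observations, with $u>1/2$. They also assume a nonvanishing sampling fraction, a bound on the cross moments of the indicators given the fitted partitions, and the convergence of the sample forest to a population forest. The last property is left unproved. In their simulations, the intervals undercover when the nodes are small.

Later work addressed overfitting by separating training from evaluation. Sanguiao Sande and Zhang (2021) obtained unbiased point and variance estimators for arbitrary learners, and consistency under stability conditions. An et al. (2026) obtained valid intervals for cross-fitted estimators when the learner converges in mean square to a fixed target. Sinai et al. (2026) cover a wide class of designs without cross-fitting, for working models of restricted complexity. The last two works do not cover a learner that continues to fluctuate as the sample grows.

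Outside survey sampling, out-of-bag predictions were used in randomized experiments by Wager et al. (2016) and by Wu and Gagnon-Bartsch (2018), whose variance formula contains covariances between pairs of units. Jiang et al. (2025) showed that covariances between folds can persist in high-dimensional regression. Closest in spirit to the present article, Fava (2026) proves a central limit theorem for cross-fitting with correlated folds, under a locality condition and a mean-square stability condition.

We prove a design-based central limit theorem for forests that need not converge (Result 4.2). It requires the arithmetic mean of certain influence coefficients to be $o(n^{-1/2})$. For comparison, their quadratic mean is $O(n^{-1/2})$ for every forest, and is $o(n^{-1/2})$ for a convergent one. We then prove this condition for three types of trees, including CART with terminal nodes of size one (Results 4.3 and 4.4). Thus, for the out-of-bag estimator and the designs above, the four assumptions of DGH just listed are removed.

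The proof uses integration by parts for Bernoulli variables (Privault, 2008) and follows the strategy of Nourdin and Nualart (2010) for mixed normal limits of Skorohod integrals. Poisson versions of this theory are due to Herry (2020) and Last et al. (2022). What we add is the control of the error terms by first-order influences, the passage to fixed-size designs, and the analysis of the trees.

Section 2 describes the forests and Section 3 the estimators. Section 4 states the asymptotic results, Section 5 works out an example, and Section 6 discusses limitations. Most proofs are in the Appendix.

## 2 Regression trees and random forests

### 2.1 Regression trees

A *tree rule* returns predictions $h_k(T,\theta)$, $k\in U$. It may use the sampling frame, a training set $T\subset U$, the values $(y_l)_{l\in T}$ and an independent random element $\theta$. The general theory needs no further structure.

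We identify a box $A\subset\mathbb R^p$ with the set of units it contains, and write $n_A=|T\cap A|$ and $Y_A=\sum_{k\in T\cap A}y_k$. A cut $c=(j,z)$ divides $A$ into $A_L=\{\mathbf x\in A:x_j<z\}$ and $A_R=A\setminus A_L$. With the convention $0/0=0$, it reduces the residual sum of squares by

$$\mathcal L(A,c)=Y_{A_L}^2/n_{A_L}+Y_{A_R}^2/n_{A_R}-Y_A^2/n_A.\tag{2}$$

In the following rules, the prediction in a terminal node $A$ is $Y_A/n_A$.

**(T1) Population-based partitions.** The partition depends only on the frame and on $\theta$.

**(T2) CART.** At each node, $m_{try}$ eligible variables are drawn uniformly and independently of the other nodes. A candidate cut uses an eligible variable, lies midway between two consecutive distinct training values in the node, and leaves at least $n_0\ge1$ training units in each child. The candidate maximizing (2) is chosen, with ties resolved by the smallest $(j,z)$. A node without candidates is terminal.

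**(T3) CART with randomized top cuts.** Fix $\epsilon,\kappa,\tau>0$, and call a node *large* if $\pi(A)>\epsilon n$. In a large node, the candidates are the cuts at frame values of the eligible variables for which $\pi(A_L),\pi(A_R)\ge\kappa n$. The chosen cut maximizes $\mathcal L(A,c)/n+\tau G_c$, where the $G_c$ are fresh independent standard Gumbel variables. A large node without candidates is terminal. All other nodes are grown as in (T2). Gumbel randomization of cuts also appears in He and Hahn (2020) and Bakshi and Panigrahi (2025).

### 2.2 Random forests

Fix $\rho\in(0,1)$. Let $\Psi\subset U$ have independent Bernoulli$(\rho)$ indicators $\psi_k$, independent of $S$ and $\theta$. Given independent copies $(\Psi_b,\theta_b)$, $b=1,\dots,B$, the $b$th tree predicts $h_{kb}=h_k(S\cap\Psi_b,\theta_b)$. Writing $\mathbb E_*$ for expectation over this randomization, the infinite forest grown on $s\subset U$ is

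$$\overline m_k(s)=\mathbb E_*h_k(s\cap\Psi,\theta).$$

For a function $g$ of the sample, let $\nabla_jg(s)=g(s)-g(s\setminus\{j\})$ and $\nabla_J=\prod_{j\in J}\nabla_j$.

**Proposition 2.1.** *If $g(s)=\mathbb E_*f(s\cap\Psi,\theta)$, then, for all $s$ and $r\ge1$,*

$$\sum_{|J|=r}\{\nabla_Jg(s)\}^2\le\Big(\frac{\rho}{1-\rho}\Big)^r\,\mathbb E_*f(s\cap\Psi,\theta)^2.$$

*Proof.* Only sets $J\subset s$ contribute. Deleting $j$ from $s$ amounts to inserting the factor $(1-\psi_j)/(1-\rho)$ in the expectation. Hence

$$\nabla_Jg(s)=\mathbb E_*\Big[f(s\cap\Psi,\theta)\prod_{j\in J}\frac{\psi_j-\rho}{1-\rho}\Big].\tag{3}$$

The products are orthogonal, with squared norm $\{\rho/(1-\rho)\}^r$. Bessel's inequality concludes. ∎

The case $r=1$ is essentially the stability theorem of Soloff et al. (2024).

## 3 Model-assisted estimation: out-of-bag forests

From now on, $\widehat t$ denotes (1) with the out-of-bag predictions

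$$\widehat m_k=\sum_{b=1}^B\omega_{kb}h_{kb},\qquad \omega_{kb}=\frac{1-\psi_{kb}}{\sum_{b'}(1-\psi_{kb'})},\qquad k\in U.$$

Under Poisson sampling, its limit as $B\to\infty$ is a subsampling Rao–Blackwell estimator in the sense of Sanguiao Sande and Zhang (2021).

Let $B\geq2$ and $\widehat e_k=y_k-\widehat m_k$. Define

$$a_k^{bb'}=\frac{q_k(1-\psi_{kb})(\psi_{kb'}-\rho)}{\pi_k(1-\rho)^2}(y_k-h_{kb}),$$

$$\widehat V_0=\sum_{k\in S}\frac{q_k\widehat e_k^{\,2}}{\pi_k^2},\qquad
\widehat V_1=\frac1{B(B-1)}\sum_{b\ne b'}\ \sum_{k\ne l\in S}a_k^{bb'}a_l^{b'b}.$$

The variance estimator is

$$\widehat V=\begin{cases}\widehat V_0+\widehat V_1&\text{under Poisson sampling},\\[2pt]
\widehat V_0+\widehat V_1-\big(\sum_{k\in S}q_k\widehat e_k/\pi_k\big)^2\big/\sum_{k\in S}q_k&\text{under rejective sampling}.\end{cases}\tag{4}$$

Without $\widehat V_1$, these are the customary formulas applied to out-of-bag residuals. The term $\widehat V_1$ accounts for pairs of sampled units that help to predict each other. Its inner sum is a product of two sums minus a diagonal term. It therefore costs $O(|S|B^2)$ operations and requires no refitting.

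## 4 Asymptotic properties

We consider a sequence of populations, designs and tree rules, and suppress its index. The symbols $\mathbb P$ and $\mathbb E$ refer to the design and the forest randomization, with the population held fixed. The letter $C$ denotes constants that do not change along the sequence.

### Assumptions

**(H1)** There is a constant $C_0$ such that $|y_k|\le C_0$ and $|h_k(T,\theta)|\le C_0$.

**(H2)** We have $n\to\infty$, and $\lambda n/N\le\pi_k\le1-\lambda$ for a constant $\lambda>0$.

**(C1)** The rate $\rho\in(0,1)$ is fixed and $B\to\infty$, at any speed.

For (T1)–(T3), the second bound in (H1) follows from the first. To state the main condition, let $S$ be a Poisson sample, whichever design is actually used, and put $S_{kl}=S\setminus\{k,l\}$. Define the influence $\iota_{kl}\geq 0$ of unit $l$ on the prediction for unit $k$, and its rescaled mean $\beta$, by

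$$\iota_{kl}^2=\mathbb E\{\overline m_k(S_{kl}\cup\{l\})-\overline m_k(S_{kl})\}^2,\qquad
\beta=\sqrt n\sum_{k\ne l}\frac{\pi_k\pi_l}{n^2}\,\iota_{kl}.$$

**(H3)** We have $\beta\to0$.

Proposition 2.1 gives $\sum_l\pi_l\iota_{kl}^2\le C$, so $\beta$ is bounded for every tree rule. Assumption (H3) still allows each prediction to depend heavily on a small part of the sample.

### 4.1 Asymptotic results

Put $\widehat W=\sqrt n(\widehat t-t_y)/N$ and $\widehat v=n\widehat V/N^2$. The first result holds for every tree rule.

**Result 4.1.** *Assume (H1), (H2) and (C1). Under both designs, $\mathbb E\widehat W^2\le C$. Under Poisson sampling, $\mathbb E\widehat t=t_y$ and $|\mathbb E\widehat v-\mathbb E\widehat W^2|\le CB^{-1/2}$.*

Our main result is the following.

**Result 4.2.** *Assume (H1)–(H3) and (C1). Under both designs, $(\widehat W,\widehat v)$ is tight. Each of its limit laws is the law of $(\sqrt v\,\zeta,v)$, where $v\ge0$ is a random variable and $\zeta\sim\mathcal N(0,1)$ is independent of $v$. Consequently, if*

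$$\lim_{c\downarrow0}\limsup\mathbb P(\widehat v\le c)=0,\tag{5}$$

*then*

$$\frac{\widehat t-t_y}{\widehat V^{1/2}}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).\tag{6}$$

The ratio may be defined arbitrarily when $\widehat V\le0$. Condition (5) only excludes a degenerate variance. It can be dropped when the survey variable contains noise.

**Proposition 4.1.** *Let the frame be fixed, and let the $y_k$ be independent under a model $\xi$, with variances at least $\sigma_0^2>0$. Assume (H1), (H2), (C1), and $\beta\to0$ in $\xi$-probability. Then, under both designs,*

$$\sup_z\Big|\mathbb P\big\{(\widehat t-t_y)/\widehat V^{1/2}\le z\big\}-\Phi(z)\Big|\to0\quad\text{in $\xi$-probability},\tag{7}$$

*where $\Phi$ is the standard normal distribution function.*

The next statement recovers the classical conclusions for forests that converge, as those of DGH and An et al. (2026) do under their assumptions.

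**Proposition 4.2.** *Assume (H1), (H2), (C1) and Poisson sampling. Suppose that $n^{-1}\sum_k\pi_k\mathbb E\{\overline m_k(S)-\widetilde m_k\}^2\to0$ for some bounded numbers $\widetilde m_k$, and let $\widetilde t$ be the corresponding difference estimator. Then (H3) holds, and*

$$\frac n{N^2}\Big\{\mathbb E(\widehat t-\widetilde t\,)^2+\mathbb E\big|\widehat V-\operatorname{Var}(\widetilde t\,)\big|\Big\}\to0.$$

### 4.2 Forests satisfying Assumption (H3)

For two of the three rules, no model is needed.

**Result 4.3.** *Assume (H1) and (H2), with $\rho$ fixed. For rule (T1), $\beta^2\le Cn^{-1/2}$. For rule (T3), with any $n_0$, any $m_{try}$ and $\log(2p)\le n$,*

$$\beta^2\le C\Big\{\epsilon+\frac1{\epsilon n}+\frac1{\kappa\tau}\sqrt{\frac{\log(2p)}n}\Big\}.$$

*In particular, (H3) holds if $r_n=\log(2p)/n\to0$, $\kappa=\tau=r_n^{1/5}$ and $\epsilon=r_n^{1/10}$.*

For unmodified CART, we use the following model $\xi$.

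**(M1)** The integers $p$ and $m_{try}$ are fixed. The $\mathbf x_k\in[0,1]^p$ and the $\pi_k$ are nonrandom, and $n^{-1}\sum_k\pi_k\delta_{\mathbf x_k}$ converges weakly to a law $Q$ with a positive continuous density on $[0,1]^p$. Moreover, $y_k=m(\mathbf x_k)+\sigma_k\varepsilon_k$, where $m$ is continuous and the $\sigma_k$ are bounded away from zero and infinity. The $\varepsilon_k$ are independent, centered and bounded. They have a common density $f$ such that $\sqrt f$ is absolutely continuous on $\mathbb R$, with a square-integrable derivative.

A centered Beta$(3,3)$ error qualifies. Let $L(A,c)$ be (2) with $n_A$ and $Y_A$ replaced by $Q(A)$ and $\int_Am\,dQ$. The *theoretical tree* is grown from $[0,1]^p$ by maximizing $L$ over all cuts on the eligible variables.

**(M2)** (i) Whatever eligible variables are drawn, the maximizer is unique at every node of the theoretical tree. (ii) There is no box $A$ with nonempty interior for which $L(A,\cdot)\equiv0$.

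**Result 4.4.** *Assume (H2), (C1), (M1) and (M2). For rule (T2) with $1\le n_0=o(n)$, we have $\mathbb E_\xi\beta^2\to0$. Hence (7) holds under both designs.*

For example, let $Q$ be uniform and $m(\mathbf x)=\sum_j\alpha_jx_j$, with all $\alpha_j\ne0$. The best cut on variable $j$ bisects a side of length $\ell_j$ and has criterion $Q(A)\alpha_j^2\ell_j^2/16$. Thus (M2) holds if no ratio $|\alpha_i/\alpha_j|$, $i\ne j$, is an integer power of two. More generally, (M2) is generic in the sense of Baire.

**Proposition 4.3.** *For each $Q$ and $m_{try}$ as in (M1), the functions $m$ satisfying (M2) contain a dense $G_\delta$ subset of $C([0,1]^p)$.*

## 5 An example with small terminal nodes

Divide $U$ into $N/2$ pairs $\{k,k'\}$, and take the pairs as the terminal nodes in (T1). Let $y_k=y_{k'}\in\{-1,1\}$. Use Poisson sampling with $\pi_k=1/2$, and take $\rho=2/3$. In the infinite forest, the out-of-bag residual is $y_k(1-\rho I_{k'})$. With $J_k=I_k-1/2$, the normalized error equals

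$$n^{-1/2}\sum_{\text{pairs}}y_k\Big\{\tfrac23(J_k+J_{k'})-\tfrac43J_kJ_{k'}\Big\}.$$

Its variance is $2/9+1/9=1/3$. The part with variance $1/9$ is orthogonal to every linear function of the indicators. Hence $\widehat t$ is not asymptotically equivalent to any difference estimator.

By the law of large numbers and Lemma 4 below, $n\widehat V_0/N^2\to5/18$ and $n\widehat V_1/N^2\to1/18$. A nominal 95% interval based on $\widehat V_0$ has limiting coverage $2\Phi(1.96\sqrt{5/6})-1\approx92.6\%$, whereas (4) gives 95%. Finally, if $y_k\equiv1$ and the in-sample predictions $\overline m_k(S)$ are used in (1), the relative bias is

$$\mathbb E\{(2I_k-1)(1-\rho I_k)(1-\rho I_{k'})\}=-2/9.$$

Both the out-of-bag predictions and the correction $\widehat V_1$ are therefore needed at the level of generality of Result 4.2.

## 6 Final remarks

Normal confidence intervals remain available when a forest does not converge, provided that the variance estimator accounts for the dependence between predictions. The results have some limits. They concern the out-of-bag version of the estimator of DGH, with Bernoulli subsampling and $B\to\infty$. DGH allow general designs under high-level conditions, whereas we do not treat a common forest across strata, or multistage sampling.

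Assumption (M2) excludes exact ties. These arise, for instance, when all eligible variables are irrelevant and independent of the others. Rule (T3) covers such populations, as well as binary survey variables. Whether unmodified CART satisfies (H3) in those cases remains open.

## Appendix

### Preliminary lemmas

Unless stated otherwise, $S$ is a Poisson sample. For a function $G$ of the sample, put $D_kG(s)=G(s\cup\{k\})-G(s\setminus\{k\})$, so that $\nabla_kG=I_kD_kG$. Define

$$\mathcal E_r(G)=\mathbb E\sum_{j_1,\dots,j_r\text{ distinct}}q_{j_1}\cdots q_{j_r}|\nabla_{j_1}\cdots\nabla_{j_r}G|^2.$$

In terms of the Hoeffding decomposition $G=\sum_JG_J$, this equals $\sum_J|J|(|J|-1)\cdots(|J|-r+1)\,\mathbb E|G_J|^2$. Hence, for every integer $\nu\ge1$,

$$\mathcal E_1(G)\le\nu\,\mathbb E|G|^2+\mathcal E_2(G)/\nu.\tag{8}$$

Suppose that $g_k$ does not depend on $I_k$ for each $k$, and put $\mathcal I(g)=\sum_k(I_k-\pi_k)g_k$. Integrating out $I_k$ gives

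$$\mathbb E\{\mathcal I(g)G\}=\mathbb E\sum_kq_kg_k\nabla_kG.\tag{9}$$

Integrating out $I_k$ and $I_l$ in each cross term, and then using $2|ab|\le a^2+b^2$, gives

$$\mathbb E\,\mathcal I(g)^2=\mathbb E\Big\{\sum_{k\in S}q_kg_k^2+\sum_{k\ne l\in S}q_kq_l\nabla_lg_k\nabla_kg_l\Big\}\le\sum_k\pi_k\{\mathbb Eg_k^2+\mathcal E_1(g_k)\}.\tag{10}$$

Call a family $u=(u_k)$ *admissible* if $u_k(s)=\mathbb E_*f_k((s\cap\Psi)\setminus\{k\},\theta)$, with $|f_k|\le M$ for a constant $M$. By Proposition 2.1, $\mathcal E_r(u_k)\le C$ for $r\le3$. Define

$$W(u)=n^{-1/2}\mathcal I(u),\qquad V(u)=\frac1n\Big\{\sum_{k\in S}q_ku_k^2+\sum_{k\ne l\in S}q_kq_l\nabla_lu_k\nabla_ku_l\Big\},$$

$$\Gamma(u)=n^{-1/2}\sum_kq_ku_k\nabla_kW(u),\qquad\beta(u)=n^{-3/2}\sum_{k\ne l}\pi_k\pi_l\{\mathbb E(D_lu_k)^2\}^{1/2}.$$

Adding a bounded nonrandom vector to $u$ preserves admissibility and $\beta(u)$. The family associated with the forest is

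$$u_k=w_k\{y_k-\overline m_k(S\setminus\{k\})\},\qquad w_k=\frac n{N\pi_k}\le\frac1\lambda,\tag{11}$$

for which $\beta(u)\le\beta/\lambda$.

**Lemma 1.** *For admissible $u$, we have $\mathbb EW^2=\mathbb EV$, $|V|\le C|S|/n$ and $\mathcal E_1(W)+\mathcal E_1(V)\le C$. If also $\beta(u)\to0$, then*

$$n^{-1/2}\,\mathbb E\sum_j|\nabla_jV|\to0,\qquad \mathbb E\{(\Gamma-V)G\}\to0\ \text{ whenever }\mathcal E_1(G)\le C.$$

*Proof.* The first identity is (10). Since $\sqrt nD_kW=u_k+\sum_{l\ne k}(I_l-\pi_l)D_ku_l$, (10) also yields

$$\mathcal E_1(W)\le2M^2+\frac2n\sum_l\pi_l\{\mathcal E_1(u_l)+\mathcal E_2(u_l)\}\le C.$$

Let $\mathbf a_k\in\mathbb R^N$ have $k$th entry $u_k$, and $l$th entry $\sqrt{q_l}\,\nabla_lu_k$ for $l\ne k$. This vector does not depend on $I_k$. By Proposition 2.1, $\|\mathbf a_k\|^2+\sum_j\|\nabla_j\mathbf a_k\|^2\le C$ for every sample.

Let $\mathbf A$ be the matrix with rows $I_k\sqrt{q_k}\,\mathbf a_k$, so that $nV=\operatorname{tr}(\mathbf A^2)$. Row $k$ of $\nabla_j\mathbf A$ is $I_k\sqrt{q_k}\,\nabla_j\mathbf a_k$ if $j\ne k$, and $I_k\sqrt{q_k}\,\mathbf a_k$ if $j=k$. With the Frobenius norm, we obtain

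$$\|\mathbf A\|^2+\sum_j\|\nabla_j\mathbf A\|^2\le C|S|,\qquad n\nabla_jV=2\operatorname{tr}(\mathbf A\nabla_j\mathbf A)-\operatorname{tr}\{(\nabla_j\mathbf A)^2\}.\tag{12}$$

Thus $|V|\le C|S|/n$ and $\sum_j(\nabla_jV)^2\le C|S|^2/n^2$, which proves the first part.

Now assume $\beta(u)\to0$, and put

$$\Delta_k=n^{-1/2}\sum_j\|\nabla_j\mathbf a_k\|\le C(|S|/n)^{1/2},\qquad\overline\Delta^{\,2}=n^{-1}\sum_k\pi_k\mathbb E\Delta_k^2.$$

For $j\ne k$, (8) gives

$$\mathbb E\|D_j\mathbf a_k\|^2\le2\mathbb E(D_ju_k)^2+\mathcal E_1(D_ju_k)\le(\nu+2)\mathbb E(D_ju_k)^2+\mathcal E_2(D_ju_k)/\nu.$$

Moreover, $\sum_j\pi_j\mathcal E_2(D_ju_k)\le\mathcal E_3(u_k)/\lambda\le C$. By the Cauchy–Schwarz inequality,

$$n^{-1}\sum_k\pi_k\mathbb E\Delta_k\le\sqrt{\nu+2}\,\beta(u)+C\nu^{-1/2}.$$

As $\nu$ is arbitrary, the left side tends to zero. The third moments of the $\Delta_k$ are uniformly bounded, so $\overline\Delta\to0$.

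In (12), pair row $k$ of $\nabla_j\mathbf A$ with column $k$ of $\mathbf A$, and sum over $j$. This gives

$$n^{-1/2}\sum_j|\nabla_jV|\le\frac2n\|\mathbf A\|\Big\{\sum_{k\in S}(\Delta_k+Cn^{-1/2})^2\Big\}^{1/2}+\frac{C|S|}{n^{3/2}}.$$

Since $\Delta_k$ is independent of $I_k$, the expectation is at most $C(\overline\Delta+n^{-1/2})$.

Finally, insert $\sqrt n\,\nabla_kW=I_ku_k+\sum_{l\ne k}(I_l-\pi_l)\nabla_ku_l$ in the definition of $\Gamma$. Using $u_k=u_k(S\setminus\{l\})+\nabla_lu_k$ and $(I_l-\pi_l)\nabla_lu_k=q_l\nabla_lu_k$, we get the exact identity

$$\Gamma-V=n^{-1}\mathcal I(g),\qquad g_l=\sum_{k\ne l}q_ku_k(S\setminus\{l\})\nabla_ku_l.$$

Here $g_l$ does not depend on $I_l$, and $|g_l|\le M\sqrt n\,\Delta_l$. By (9), $|\mathbb E\{(\Gamma-V)G\}|\le M\overline\Delta\,\mathcal E_1(G)^{1/2}\to0$. ∎

Put

$$Z=\frac{|S|-n}{\sqrt n},\qquad X_1=\frac1n\sum_{k\in S}q_ku_k,\qquad X_0=\frac1n\sum_{k\in S}q_k,\qquad\Xi=(V,X_1,X_0).$$

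The mean $d=\mathbb EX_0$ lies in $[\lambda,1]$, and $\operatorname{Var}X_0\le1/n$. For a constant $t$,

$$W(u+t)=W+tZ,\qquad V(u+t)=V+2tX_1+t^2X_0.\tag{13}$$

Taking $t=\pm1$ shows that the bounds of Lemma 1 on $V$ and its differences also hold for $X_0$ and $X_1$.

**Lemma 2.** *Let $u$ be admissible, with $\beta(u)\to0$. Under every limit law of $(W,Z,\Xi)$, the conditional law of $(W,Z)$ given $\Xi$ is centered Gaussian, with variances $V$ and $X_0$ and covariance $X_1$. In particular, $V\ge0$ in the limit.*

*Proof.* Let $G=e^{isW}\chi(\Xi)$, with $s\in\mathbb R$ and $\chi$ bounded and Lipschitz. Then $\mathcal E_1(G)\le C$ and

$$|\nabla_kG-isG\nabla_kW|\le C\{(\nabla_kW)^2+\|\nabla_k\Xi\|\}.$$

By (9) and Lemma 1,

$$\mathbb E(WG)=is\,\mathbb E(\Gamma G)+o(1)=is\,\mathbb E(VG)+o(1).$$

Since $W$ and $V$ are bounded in $L^2$, this relation passes to any limit law. There, $\varphi(s)=\mathbb E(e^{isW}\mid\Xi)$ satisfies $\varphi'(s)=-sV\varphi(s)$ almost surely, first for rational $s$ and then for all $s$ by continuity. Hence $\varphi(s)=e^{-s^2V/2}$, and $|\varphi|\le1$ forces $V\ge0$. Apply the same argument to $u+t$ for each rational $t$, keeping $\Xi$ unchanged. The conclusion follows from (13) and the Cramér–Wold device. ∎

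We use two standard facts about a sum of independent Bernoulli variables with variance $\sigma^2$. Its point masses are at most $C(1+\sigma^2)^{-1/2}$. If its mean is an integer and $\sigma\to\infty$, the mass at the mean is asymptotic to $(2\pi\sigma^2)^{-1/2}$ (Hájek, 1964). In particular, $\mathbb P(Z=0)\ge1/(C\sqrt n)$ for large integers $n$.

**Lemma 3.** *Let $n$ be an integer. Suppose that $|F|\le C$, $\mathcal E_1(F)\le C$, and $\mathbb E(F\mathbf 1_{0<Z\le\delta})\to0$ for each $\delta\in(0,1)$. Then $\mathbb E(F\mid Z=0)\to0$. Moreover, $\mathbb E\{(X_0-d)^2\mid Z=0\}\to0$.*

*Proof.* The last expectation is at most $C\sqrt n\operatorname{Var}X_0$, which tends to zero.

Let $\ell=\lfloor\delta\sqrt n\rfloor$ and $E=\{0<Z\le\delta\}$. Define $\phi(n+i)=1-i/\ell$ for $0\le i\le\ell$, and $\phi=0$ elsewhere. Then

$$\phi(|S|)-\phi(|S|-1)=\mathbf 1_{Z=0}-\ell^{-1}\mathbf 1_E,\qquad0\le\phi(|S|-1)\le\mathbf 1_E.$$

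Formula (9), with $g\equiv1$ and $G=F\phi(|S|)$, gives

$$\sqrt n\,\mathbb E(X_0F\mathbf 1_{Z=0})=\frac{\sqrt n}\ell\mathbb E(X_0F\mathbf 1_E)+\mathbb E\{ZF\phi(|S|)\}-\frac1{\sqrt n}\mathbb E\Big\{\phi(|S|-1)\sum_kq_k\nabla_kF\Big\}.$$

The first term on the right tends to zero, and the second is at most $C\delta$ in modulus. On $E$, the last sum has at most $2n$ nonzero terms. The third term is therefore at most $\{2\mathbb P(E)\mathcal E_1(F)\}^{1/2}\le C\sqrt\delta$ in modulus. As $\delta$ is arbitrary, $\mathbb E(X_0F\mid Z=0)\to0$. It remains to replace $X_0$ by $d\ge\lambda$. ∎

**Lemma 4.** *Let $u$ be given by (11). Under both designs, for $n$ large, $\mathbb EW^2\le C$, and each of*

$$\mathbb E(\widehat W-W)^2,\qquad\max_k\mathbb E(w_k\widehat e_k-u_k)^2,\qquad\mathbb E\{n(\widehat V_0+\widehat V_1)/N^2-V\}^2$$

*is at most $C/B$. The second bound also holds conditionally on $S$.*

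*Proof.* Fix $b$. Let the $c_k$ be functions of $S\cap\Psi_b$ and of the forest randomization, with $c_k=0$ for $k\in\Psi_b$. Suppose that $|c_k|\le\gamma_k$, where $\gamma_k$ does not depend on $S$ and $\mathbb E(\gamma_k^2\mid\Psi_b)\le\gamma^2$. We claim that, under both designs,

$$\mathbb E\Big\{\sum_k(I_k-\pi_k)c_k\Big\}^2\le Cn\gamma^2.\tag{14}$$

Under Poisson sampling, the terms are independent and centered given $S\cap\Psi_b$ and the randomization. Thus (14) holds, even conditionally on $\Psi_b$.

Under rejective sampling, split $U$ into $U_1$ and $U_2$ with $\sum_{U_i}\pi_kq_k\ge\lambda n/3$. The partial sum over $U_1$ does not involve the indicators in $U_2\setminus\Psi_b$. Given $\Psi_b$, the law of the remaining indicators has a density with respect to their Poisson law. By the two facts above, this density is at most

$$C\sqrt n\Big(1+\sum_{k\in U_2\setminus\Psi_b}\pi_kq_k\Big)^{-1/2}.$$

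This quantity has bounded mean by Chebyshev's inequality. Exchanging $U_1$ and $U_2$ completes the proof of (14).

Put $\omega'_{kb}=(1-\psi_{kb})/\{B(1-\rho)\}$. Then $u_k=\mathbb E_*\{B\omega'_{kb}w_k(y_k-h_{kb})\}$, so (14) and Jensen's inequality give $\mathbb EW^2\le C$. Next, write

$$\widehat m_k-\overline m_k(S\setminus\{k\})=\sum_b(\omega_{kb}-\omega'_{kb})h_{kb}+\Big\{\sum_b\omega'_{kb}h_{kb}-\overline m_k(S\setminus\{k\})\Big\}.$$

Given $\psi_{kb}=0$, the denominator of $\omega_{kb}$ is $1+\mathrm{Bin}(B-1,1-\rho)$. It has variance $O(B)$, and it falls below $B(1-\rho)/2$ with exponentially small probability. Hence $\mathbb E\{(\omega_{kb}-\omega'_{kb})^2\mid\Psi_b\}\le CB^{-3}$.

By (14) and Minkowski's inequality, the first sum contributes at most $CB^{-1/2}$ to the $L^2$ norm of $\widehat W-W$. Given $S$, the contribution of the term in braces is an average of $B$ independent centered variables, whose unconditional second moments are bounded by (14). This proves the first bound. The same decomposition, for a single $k$ and given $S$, proves the second.

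The second bound takes care of $\widehat V_0$. Given $S$, the variable $n\widehat V_1/N^2$ is a U-statistic of order two in the trees. By (3) and the independence of two trees, its mean is $n^{-1}\sum_{k\ne l\in S}q_kq_l\nabla_lu_k\nabla_ku_l$. Given $S$ and $(\Psi_1,\theta_1)$, the sum $(n/N)\sum_{k\in S}a_k^{12}$ has independent, bounded and centered terms, so its fourth moment is at most $C|S|^2$. The kernel therefore has conditional second moment at most $C|S|^2/n^2$. The conditional variance of the U-statistic is thus at most $C|S|^2/(n^2B)$. ∎

### Proof of Result 4.1

The moment bounds follow from Lemma 4 and the identity $\mathbb EW^2=\mathbb EV$. Given the forest randomization, $\widehat m_k$ does not depend on $I_k$. Hence each term of $\widehat t-t_y=\sum_k(I_k/\pi_k-1)\widehat e_k$ has mean zero under Poisson sampling. ∎

### Proof of Result 4.2

Tightness follows from Lemmas 1 and 4. Under Poisson sampling, Lemmas 2 and 4 give the form of the limits.

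For rejective sampling, let $X_1'$ and $Z'$ be $X_1$ and $Z$ truncated to $[-2M,2M]$ and $[-1,1]$. The truncations are inactive on $\{0\le Z\le1\}$. Put

$$\widetilde W=W-X_1'Z'/d,\qquad\widetilde V=V-X_1'^2/d.$$

For a bounded Lipschitz function $\chi$, consider in turn

$$F=\{e^{is\widetilde W}-e^{-s^2\widetilde V_+/2}\}\chi(\widetilde V)\qquad\text{and}\qquad F=\min(1,\widetilde V_-).$$

Both are bounded Lipschitz functions of $(W,Z,V,X_1)$, so $\mathcal E_1(F)\le C$. Under any limit law in Lemma 2, $X_0=\lim d$ and $Z$ has a continuous distribution. Moreover, given $(\Xi,Z)$, the variable $W-X_1Z/X_0$ is centered normal with variance $V-X_1^2/X_0\ge0$. Thus $\mathbb E(F\mathbf 1_{0<Z\le\delta})\to0$, and Lemma 3 gives $\mathbb E(F\mid Z=0)\to0$.

Under rejective sampling, $\widetilde W=W$. By Lemmas 3 and 4, $\widehat W-\widetilde W$ and $\widehat v-\widetilde V$ tend to zero in probability. Every limit law therefore has the stated form. Under (5), each limit has $v>0$ almost surely, and (6) follows by continuous mapping. ∎

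### Proof of Proposition 4.1

The argument is a version of the lower bound of Godambe and Joshi (1965). Put $c_k=w_k(y_k-\mathbb E_\xi y_k)$ and $u'=u-c$. For a constant $t$,

$$V(u+t)=V(u'+t)+\frac2n\sum_{k\in S}q_kc_k(u'_k+t)+\frac1n\sum_{k\in S}q_kc_k^2.\tag{15}$$

We have

$$u'_k+t=\mathbb E_*\Big[\frac{1-\psi_k}{1-\rho}\big\{w_k(\mathbb E_\xi y_k-h_k(S\cap\Psi,\theta))+t\big\}\Big].$$

Given $S$, $\Psi$, $\theta$ and $(y_l)_{l\in\Psi}$, the $c_k$ with $k\notin\Psi$ are independent and centered. By Jensen's inequality, the middle term of (15) is $O(n^{-1/2})$ in $L^2$ under the joint law of the model and the Poisson design. The last term concentrates around its mean. This mean is at least $c_0=\lambda\sigma_0^2$, because $n^{-1}\sum_k\pi_kw_k^2\ge(n^{-1}\sum_k\pi_kw_k)^2=1$.

From any subsequence, extract one along which, $\xi$-almost surely, $\beta\to0$ and these two convergences hold in design probability for all rational $t$. Fix such a sequence of populations. Lemma 2, applied to $u'+t$, shows that $V(u'+t)$ is asymptotically nonnegative. By (13) and (15), every limit of $\Xi$ satisfies $V+2tX_1+t^2X_0\ge c_0$ for all $t$. Hence $V\ge V-X_1^2/X_0\ge c_0$.

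This gives (5) under Poisson sampling. Lemma 3 with $F=\min\{1,(c_0-\widetilde V)_+\}$ gives it under rejective sampling. Result 4.2 applies along the subsequence, which proves (7). ∎

### Proof of Proposition 4.2

Let $g_k=\overline m_k(S\setminus\{k\})-\widetilde m_k$. Since $q_k\ge\lambda$, we have $\lambda\mathbb Eg_k^2\le\mathbb E\{\overline m_k(S)-\widetilde m_k\}^2$. As $\mathcal E_2(g_k)\le C$, (8) gives

$$n^{-1}\sum_k\pi_k\{\mathbb Eg_k^2+\mathcal E_1(g_k)\}\to0.$$

In particular $n^{-1}\sum_{k\neq l}\pi_k\pi_l\iota_{kl}^2\to0$, and the Cauchy–Schwarz inequality gives $\beta\to0$. The equivalence with $\widetilde t$ follows from (10) and Lemma 4. The same display shows that $V-n^{-1}\sum_{k\in S}q_kw_k^2(y_k-\widetilde m_k)^2\to0$ in $L^1$. The subtracted term has mean $n\operatorname{Var}(\widetilde t\,)/N^2$ and variance $O(1/n)$. Lemma 4 concludes. ∎

### A criterion for Assumption (H3)

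In the remaining proofs, $T=S\cap\Psi$ is a Poisson sample with probabilities $\rho\pi_k$.

**Lemma 5.** *Let $|h_k^\circ(T,\theta)|\le C_0$, and suppose that $h_k^\circ$ depends on $T$ only through $T\cap N_k(\theta)$. Both $h_k^\circ$ and the set $N_k(\theta)\subset U$ may depend on the whole population. Then*

$$\beta^2\le\frac Cn\sum_k\pi_k\,\mathbb E\Big\{\frac{\pi(N_k)}n+(h_k-h_k^\circ)^2\Big\}.$$

*Proof.* Let $g_k(s)=\mathbb E_*f_k((s\cap\Psi)\setminus\{k\},\theta)$. Proposition 2.1 and $\mathbb P(k\notin T)\ge1-\rho$ give

$$\sum_l\pi_l\mathbb E(D_lg_k)^2\le C\,\mathbb Ef_k(T,\theta)^2.$$

For $f_k=h_k-h_k^\circ$, it follows that $\sum_l\pi_l\|D_lg_k\|_{L^2}\le C\sqrt n\,\|h_k-h_k^\circ\|_{L^2}$. For $f_k=h_k^\circ$ with $\theta$ fixed, only units $l\in N_k(\theta)$ contribute, so the same sum is at most $C\pi(N_k(\theta))^{1/2}$. Average over $\theta$ using Minkowski's inequality, add the two bounds, and apply Jensen's inequality to the average over $k$. ∎

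### Proof of Result 4.3

For a fixed set $A$, Chebyshev's inequality gives

$$\mathbb E(Y_A/n_A-\mathbb EY_A/\mathbb En_A)^2\le C/\pi(A).\tag{16}$$

For (T1), let $A$ be the terminal node containing $k$. If $\pi(A)\le\sqrt n$, take $N_k=A$ and $h_k^\circ=h_k$. Otherwise take $N_k=\emptyset$ and $h_k^\circ=\mathbb EY_A/\mathbb En_A$. Lemma 5 gives the result.

For (T3), grow a reference tree through the large nodes only. It uses the same $\theta$, but replaces counts and sums in (2) by their expectations. It is therefore independent of $T$, and it has at most $1/\kappa$ internal nodes.

At one of these nodes, let $\Delta$ be the largest difference between the empirical and reference values of $\mathcal L/n$. The map $(a,b)\mapsto b^2/a$ is Lipschitz on the cone $|b|\le C_0a$. For each variable, the centered counts and sums form martingales in the cut position. The maximal Bernstein inequality and a union bound over variables give $\mathbb E(\Delta\mid\theta)\le C\sqrt{\log(2p)/n}$.

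Let $s_c$ denote the reference values of $\mathcal L/n$. Condition on $T$ and on all randomization except the Gumbel variables of this node. The cut $c$ wins in the reference tree by more than $2\Delta$ with probability

$$\frac{e^{s_c/\tau}}{e^{s_c/\tau}+e^{2\Delta/\tau}\sum_{c'\ne c}e^{s_{c'}/\tau}}\ \ge\ e^{-2\Delta/\tau}\frac{e^{s_c/\tau}}{\sum_{c'}e^{s_{c'}/\tau}}.$$

Summing over $c$, the two criteria select different cuts with conditional probability at most $2\Delta/\tau$. The two trees thus agree at all large nodes, except with probability at most $C(\kappa\tau)^{-1}\sqrt{\log(2p)/n}$.

Let $A$ be the terminal node of the reference tree containing $k$. If $\pi(A)\le\epsilon n$, take $N_k=A$, and let $h_k^\circ$ be the prediction of the CART subtree grown in $A$. Otherwise take $N_k=\emptyset$ and use (16). Lemma 5 concludes. ∎

### Proof of Result 4.4

We show that, with high probability, the first $K$ levels of the tree are determined exactly by a vanishing fraction of the training set. Probabilities refer here to the joint law of $T$ and the errors, and "w.h.p." means with probability tending to one.

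Boxes form a VC class. Symmetrization and chaining (Pollard, 1990, Section 7) therefore give, for independent centered variables $\zeta_k$,

$$\mathbb E\sup_{A\text{ box}}\Big|\sum_{k\in A}\zeta_k\Big|\le C\Big(\sum_k\mathbb E\zeta_k^2\Big)^{1/2}.\tag{17}$$

Fix $K$ and the eligible variables at all nodes of depth less than $K$; there are finitely many such choices. For each of these nodes $t$, let $A_t$ and $(j_t,z_t)$ be the theoretical box and cut. Let $\widehat A_t$ and $\widehat c_t$ be their empirical counterparts. By (M2)(i), the theoretical criterion is positive at $(j_t,z_t)$. Hence the mean of $m$ in the right child minus its mean in the left child, denoted by $\gamma_t$, is nonzero.

*Step 1: localization of the cuts.* This step is in the spirit of Scornet et al. (2015). By (M1) and (17), $n_A/(\rho n)\to Q(A)$ and $Y_A/(\rho n)\to\int_Am\,dQ$ in probability, uniformly over boxes. Thus $\mathcal L/(\rho n)-L\to0$ uniformly over boxes and cuts.

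We now use the continuity of $L$, the uniqueness of its maximizers, and $n_0=o(n)$. By induction on the depth, $\widehat A_t\to A_t$ in probability, and the following holds w.h.p. for each fixed $\delta>0$:

> Every candidate cut of $\widehat A_t$ whose criterion is within $n^{2/3}$ of the maximum uses variable $j_t$, and lies midway between two consecutive training values of the node in the slab $H_t=\{\mathbf x:|x_{j_t}-z_t|\le\delta\}$.

The two neighboring values lie in $H_t$ because every fixed open sub-box of $A_t$ contains training units w.h.p. Let $\delta\to0$ so slowly that the statement remains true, and put $H=\bigcup_tH_t$. Then $\pi(H)=o(n)$.

Call *slab cuts* the cuts on variable $j_t$ that lie midway between consecutive values in $T\cap\widehat A_t\cap H_t$. W.h.p., all slab cuts are candidates and leave at least $n/C$ training units in each child. Uniformly over them, the difference between the two child means is $\gamma_t+o_P(1)$.

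*Step 2: comparison of two slab cuts.* Let $c$ and $c'$ be slab cuts. Suppose that $r$ training units of the node lie between them, with response total $b$. Then

$$\mathcal L(\widehat A_t,c')-\mathcal L(\widehat A_t,c)=F(\mathbf w+\mathbf d)-F(\mathbf w),\tag{18}$$

where $F(a_1,b_1,a_2,b_2)=b_1^2/a_1+b_2^2/a_2$. The vector $\mathbf w$ lists the counts and totals of the left and right children of $c$. Also, $\mathbf d=\pm(r,b,-r,-b)$, with the upper sign when $c'$ is to the right of $c$.

On the convex set $\{a_i\ge n/C,\ |b_i|\le Cn\}$, the Hessian of $F$ is $O(1/n)$. Its derivatives in $b_1$ and $b_2$ are twice the child means. The following therefore hold w.h.p., uniformly over slab cuts.

(a) Changing $\mathbf w$ by $\mathbf e=O(\sqrt n)$, with $\mathbf d$ fixed, changes (18) by at most $Cr\|\mathbf e\|/n$.

(b) Changing $b$ by $e=O(r/\sqrt n)$, with $\mathbf w$ fixed, changes (18) by $\mp2\{\gamma_t+o_P(1)\}e$.

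In particular, perturbing every response by at most $\Lambda/\sqrt n$ changes (18) by at most $C\Lambda r/\sqrt n$. By the Lipschitz property of $b^2/a$, such a perturbation changes the criterion of any cut by at most $C\Lambda\sqrt n=o(n^{2/3})$.

*Step 3: the chosen cut wins by a margin.* We claim that, for each $t$ and each fixed $\Lambda>0$, w.h.p.

$$\mathcal L(\widehat A_t,\widehat c_t)-\mathcal L(\widehat A_t,c)\ge\Lambda\,r(\widehat c_t,c)/\sqrt n\quad\text{for all slab cuts }c.\tag{19}$$

Assume the claim for all strict ancestors of $t$ and all $\Lambda$. Put $a=\Lambda/(\gamma_t\sqrt n)$. For $k\in T\cap H_t$, define $v_k=a$ if $k$ is in the right child of $\widehat A_t$, and $v_k=-a$ if it is in the left child. Set $v_k=0$ in all other cases. Consider the tree grown with responses $\mathbf y+\mathbf v$.

By Step 2 and the induction hypothesis with a large constant, w.h.p. the cut chosen at each ancestor still beats all other slab cuts. By Step 1, it also still beats the remaining candidates. The node $\widehat A_t$ is therefore unchanged.

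At this node, apply (18) with $c=\widehat c_t$. The vector $\mathbf w$ changes by at most $|a|\,|T\cap H|=o_P(\sqrt n)$, while $b$ changes by $\pm ra$. By (a) and (b), the difference (18), which was nonpositive, decreases by $\{2+o_P(1)\}\Lambda r/\sqrt n$. The candidates outside the slab again remain behind. Hence, on an event $\mathcal G$ of probability tending to one, $\mathbf y+\mathbf v$ yields the same pair $(\widehat A_t,\widehat c_t)$ as $\mathbf y$, and satisfies (19).

Given $T$, the vector $\mathbf v$ is a function of $(\widehat A_t,\widehat c_t)$, which takes finitely many values. The map $\mathbf y\mapsto\mathbf y+\mathbf v$ preserves this pair on $\mathcal G$, so it is an injective piecewise translation there. A change of variables gives

$$\mathbb P\{\text{(19) holds}\}\ge\mathbb E\Big\{\mathbf 1_{\mathcal G}\prod_k\frac{f(\varepsilon_k+v_k/\sigma_k)}{f(\varepsilon_k)}\Big\}.\tag{20}$$

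Put $R_k^\pm=\{f(\varepsilon_k\pm a/\sigma_k)/f(\varepsilon_k)\}^{1/2}-1$. By (M1),

$$\int\{\sqrt{f(x+h)}-\sqrt{f(x)}\}^2dx\le Ch^2,$$

so $\mathbb E(R_k^\pm)^2+|\mathbb ER_k^\pm|\le C/n$. Since $|T\cap H|=o_P(n)$, Markov's inequality and (17), applied given $T$, yield

$$\sum_{k\in T\cap H}(R_k^\pm)^2=o_P(1),\qquad\sup_{A\text{ box}}\Big|\sum_{k\in T\cap H\cap A}R_k^\pm\Big|=o_P(1).$$

The logarithm of the product in (20) is the sum of $2\log(1+R_k^+)$ over the units of $T\cap H$ in one box, and of $2\log(1+R_k^-)$ over those in another. It is thus $o_P(1)$, although these boxes depend on the data. By Fatou's lemma, the right side of (20) has lower limit at least one. This proves the claim.

*Step 4: redrawing the training set outside the slabs.* Let $T'$ agree with $T$ on $H$ and be drawn afresh outside $H$, in the same population. Step 1 also applies to $T'$. By (17), the counts and totals of $T$ and $T'$ differ by $O_P(\sqrt n)$, uniformly over boxes.

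If the two trees share the node $\widehat A_t$, they have the same slab cuts there, and the same vectors $\mathbf d$. By (a), their differences (18) agree up to $O_P(1)\,r/\sqrt n$, uniformly. As $\Lambda$ is arbitrary in (19), they choose the same cut w.h.p. By induction, their first $K$ levels $\mathcal P$ and $\mathcal P'$ coincide w.h.p.

Given $\mathbf y$ and $T\cap H$, the variables $\mathcal P$ and $\mathcal P'$ are independent and identically distributed. Let $\mathcal P^\circ$ be a mode of their conditional law. Since $\max_ip_i\ge\sum_ip_i^2$ for any probability vector, $\mathbb P(\mathcal P=\mathcal P^\circ)\ge\mathbb P(\mathcal P=\mathcal P')\to1$.

Let $A^K(\mathbf x)$ be the theoretical node of depth $K$ containing $\mathbf x$, and put $N_k=H\cup A^K(\mathbf x_k)$. Define $h_k^\circ$ by continuing CART from $\mathcal P^\circ$ with the training set $T\cap N_k$. W.h.p., every unit outside $H$ follows the same path in $\mathcal P$ as in the theoretical tree. For $k\notin H$, the cell of $\mathcal P$ containing $k$ is then a subset of $N_k$. Thus $h_k^\circ=h_k$ for all $k\notin H$, w.h.p. Averaging over the eligible variables, Lemma 5 gives

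$$\limsup\mathbb E_\xi\beta^2\le C\int\mathbb E_*Q(A^K(\mathbf x))\,dQ(\mathbf x),\tag{21}$$

where $C$ does not depend on $K$.

*Step 5: the theoretical nodes shrink.* Fix $\mathbf x$. The boxes $A^K(\mathbf x)$ decrease to a box $A^\infty$. The criteria of the chosen cuts sum to at most $\int m^2dQ$, so they tend to zero along this branch. Almost surely, every variable is eligible infinitely often on the branch. If $Q(A^\infty)>0$, continuity would give $L(A^\infty,\cdot)\equiv0$, contrary to (M2)(ii). By dominated convergence, the right side of (21) tends to zero as $K\to\infty$. Proposition 4.1 then gives (7). ∎

### Proof of Proposition 4.3

For (M2)(ii), let $\mathcal F_r$ be the set of $m$ such that $L(A,\cdot)\equiv0$ for some box with all sides at least $1/r$. This set is closed, by compactness. On such a box, the function $z\mapsto\mathbb E_Q(m\mid\mathbf x\in A,\ x_1=z)$ must be constant. For any fixed $m$, these functions are equicontinuous over all boxes with sides at least $1/r$. Hence, for each $\epsilon>0$, $m+\epsilon\sin(\omega x_1)\notin\mathcal F_r$ when $\omega$ is large. Each $\mathcal F_r$ is therefore nowhere dense.

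For (M2)(i), fix a finite branch together with its eligible variables; there are countably many choices. Let $O$ be the set of $m$ with a unique maximizer at every strict ancestor of the last node $A$. Let $O'\subset O$ be the set on which uniqueness also holds at $A$. On $O$, the box $A$ depends continuously on $m$, and its set of maximizers is upper semicontinuous. Thus $O'$ is a $G_\delta$ subset of $O$. By induction and Baire's theorem, it suffices to show that $O'$ is dense in $O$.

Let $m\in O$, and let $A'$ be a compact box in the interior of $A$. Let $\mathcal B$ be the separable Banach space of continuous functions $g$ that vanish outside $A'$ and satisfy $\int g\,dQ=0$. Adding $g$ does not change the criterion of an ancestor at cuts that miss $A'$, and these include all cuts near its optimum. For small $g$, we therefore have $m+g\in O$, with the same node $A$.

After one such perturbation, we may assume that the maximum at $A$ is positive. Enlarge $A'$ so that every eligible cut attaining at least half of this maximum crosses the interior of $A'$. Write $L(A,c)=\langle m,\phi_c\rangle^2$ in $L^2(Q)$, where $\phi_c$ is the indicator of the right child, centered on $A$ and normalized.

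By Mazur's theorem, a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set. Apply it to $g\mapsto\max_{c,\pm}\pm\langle m+g,\phi_c\rangle$ on $\mathcal B$. At a point of differentiability, all maximizing functions $\pm\phi_c$ define the same functional on $\mathcal B$, so they differ by constants on $A'$. This is impossible for two distinct cuts crossing the interior of $A'$. Hence $m+g\in O'$ for arbitrarily small $g$. ∎
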